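\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Koopman-based Converse Lyapunov Theorem:\\ An Optimal Choice among Invariant\\ Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A converse Lyapunov theorem of Tang and Ye obtains a Lyapunov function from an operator algebraic Lyapunov equation (ALE) on a reproducing kernel Hilbert space (RKHS), provided that the Koopman spectral radius is below $1$. Whether a stable system meets this requirement depends on the kernel. We consider non-degenerate self-maps $f(x)=M(x)x$ of a compact Lipschitz region in $\mR^d$, with $M\in C^s$ and $\lfloor s\rfloor>d/2$. We call an RKHS \emph{admissible} if it has a continuous kernel, contains the coordinates, and is invariant under all these maps. We give an explicit admissible RKHS on which the ALE has a unique positive Hilbert--Schmidt solution for every positive Hilbert--Schmidt decay operator if and only if the origin attracts the region and its Jacobian $F$ satisfies $r(F)^{2s+2+d}<|\det F|$. No linearizing conjugacy is assumed. The same condition is necessary on \emph{every} admissible RKHS, while the linear--radial kernel of integer order $s$ needs the stronger condition $r(F)^{2s+2}<|\det F|$. For exponentially stable systems whose ALE has a positive Hilbert--Schmidt solution on the new RKHS, a convex program on noise-free snapshots converges to that solution, with an error bound for the Lyapunov function.
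\end{abstract}

\noindent\textbf{Keywords:} Nonlinear systems, Koopman operator, converse Lyapunov theorem, reproducing kernel Hilbert space

\section{Introduction}
Certifying the stability of a nonlinear system is difficult when the system is known only through data. The \emph{Koopman operator}, which composes state-dependent functions with the dynamics, makes the problem linear and can be learned by kernel methods \cite{williams}. One may therefore hope to find Lyapunov functions as in linear systems theory, by solving a Lyapunov equation.

This plan depends on the \emph{choice of a function space}. Breiten and H\"oveler \cite{breiten} solved an operator Lyapunov equation on Lebesgue spaces with a weight adapted to the system. Kernel approximations of Koopman eigenfunctions give another route to Lyapunov functions \cite{giesl26,bierwart}. When the dynamics is unknown, it is natural to ask for one reproducing kernel Hilbert space (RKHS) that is invariant under all systems of a given smoothness. K\"ohne et al.\ \cite{kohne} proved such invariance for Sobolev spaces, and Tang and Ye \cite{l4dc} multiplied a Sobolev kernel by the linear kernel to account for the equilibrium.

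On this linear--radial RKHS, Tang and Ye \cite{source} formulated a converse Lyapunov theorem. They showed that if the Koopman operator $A$ has spectral radius $r(A)<1$, then the operator algebraic Lyapunov equation (ALE) $APA^*-P=-Q$ has a unique Hilbert--Schmidt (HS) solution for every positive HS operator $Q$. To apply this, they assumed a smooth conjugacy to the Jacobian $F$ and used the relation $r(A)\le r(F)$ stated in \cite{l4dc}. Tang \cite{rkbs} has since pointed out that this relation needs a correction. For flows and integer Sobolev order $s$, he bounded the eigenvalues by $r(F)$ and the essential spectral radius by $r(F)^{s+1}|\det F|^{-1/2}$, the latter sharply in the isotropic case. This gives $r(A)<1$ for an attracting equilibrium with
\begin{equation}\label{eq:old}
r(F)^{2s+2}<|\det F|,
\end{equation}
which is the best Hilbert space condition known to us. The condition weakens on the Banach spaces of \cite{rkbs}, but the HS formulation of the ALE needs an inner product. Two questions remain: \emph{can another kernel improve on \eqref{eq:old}, and can any kernel remove such a condition?}

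The aim of this paper is to answer both, for non-degenerate systems $f(x)=M(x)x$ on a compact Lipschitz region in $\mR^d$, with $M\in C^s$ and $\lfloor s\rfloor>d/2$. The competing spaces are the \emph{admissible} RKHSs, those with a continuous kernel that contain the coordinates and are invariant under all such systems.
\begin{itemize}
\item We construct an admissible kernel on which every exponentially stable system has
$$r(A)=\max\{r(F),\ r(F)^{s+1+d/2}|\det F|^{-1/2}\}.$$
No admissible kernel gives a smaller spectral radius for any of these systems. (See Sections \ref{sec:kernel} and \ref{sec:lower}.)
\item We deduce that the ALE has a positive HS solution for all positive HS operators $Q$ on some admissible RKHS, and then on ours, exactly when the origin attracts the region and
\begin{equation}\label{eq:new}
r(F)^{2s+2+d}<|\det F|.
\end{equation}
No conjugacy is needed. For integer $s$, we also show that \eqref{eq:old} is necessary on the linear--radial RKHS, so the improvement is strict when $d\ge2$. (See Section \ref{sec:lyap}.)
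\item For exponentially stable systems whose ALE has a positive HS solution, we give an estimator from noise-free snapshots that converges in HS norm. It needs no assumption on the spectrum of a learned operator. (See Section \ref{sec:data}.)
\end{itemize}
To compare the two conditions, write the moduli of the eigenvalues of a stable $F$ as $\mathrm{e}^{-\mu_i}$, with $0<\mu_1\le\dots\le\mu_d$. Then \eqref{eq:old} bounds the spread $\sum_i(\mu_i/\mu_1-1)$ by $2s+2-d$, and \eqref{eq:new} bounds it by $2s+2$. At the smoothness $s=d/2+k$ used in \cite{source}, the first allowance is $2k+2$ and the second is $d+2k+2$. Examples are given in Section \ref{sec:examples}.

\section{Preliminaries}
We study the discrete-time system
\begin{equation}
x_{t+1}=f(x_t),\qquad f:\mX\to\mX\subset\mR^d,
\end{equation}
and its Koopman operator $A=A_f:g\mapsto g\circ f$. The set $\mX$ is the closure of a bounded Lipschitz domain containing $0$. We write $B_\delta$ for the closed ball of radius $\delta$ about $0$, and $e_i(x)=x_i$. Constants implied by $\lesssim$ and $\asymp$ do not depend on $t$, on $x$, or on the function being estimated. Function spaces are complexified when needed.

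\subsection{Smooth Systems and Their Iterates}
Throughout, $s$ is a real number with $m:=\lfloor s\rfloor>d/2$. This includes $s=d/2+k$ for all integers $k\ge1$. For non-integer $s$, the space $C^s$ is the closure of the smooth functions in the H\"older norm. Following \cite{l4dc}, let
$$\Phi^s=\{x\cdot u(x):u\in C^s(\mX,\mR^d)\},$$
normed by the infimum of $\|u\|_{C^s}$ over all representations.

Let $\cF^s$ be the set of maps $f:\mX\to\mX$ of the form $f(x)=M(x)x$, with $M\in C^s(\mX,\mR^{d\times d})$, that are \emph{non-degenerate}: $\det\D f\neq0$ on $\mX$. This set is closed under composition. By compactness, each of its members has a bounded number of preimages per point. We put $F=\D f(0)=M(0)$. The origin \emph{attracts} $\mX$ if $f^t(x)\to0$ for all $x\in\mX$. If also $r(F)<1$, we call $f$ \emph{exponentially stable}.

\begin{lemma}\label{lem:orbit}
Let $f\in\cF^s$ be exponentially stable and $r(F)<\theta<1$. Then $f^t(x)=M_t(x)x$ with $\|M_t\|_{C^s}+\|f^t\|_{C^s}\lesssim\theta^t$. Moreover, for $\omega\in\Phi^s$ and measurable $g\ge0$,
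\begin{equation}\label{eq:orbit}
\|\omega\circ f^t\|_{\Phi^s}\lesssim\theta^t\|\omega\|_{\Phi^s},\qquad
\int_\mX g\circ f^t\,dx\lesssim|\det F|^{-t}\int_\mX g\,dx .
\end{equation}
\end{lemma}
\begin{proof}
Use a Euclidean norm in which $\|F\|<\theta$. Take a ball $U$ about $0$ on which $f$ is injective and $\|M\|,\|\D f\|\le\theta$. Then $f(U)\subset U$, and by compactness $f^{t_0}(\mX)\subset U$ for some $t_0$. With $M_0=I$ and $M_{t+1}=(M\circ f^t)M_t$, it follows that $\|M_t\|_{C^0}+\|f^t\|_{C^1}\lesssim\theta^t$.

We use the standard product and composition inequalities \cite[Appendix A]{hormander}
$$\|uv\|_{C^s}\lesssim\|u\|_{C^0}\|v\|_{C^s}+\|u\|_{C^s}\|v\|_{C^0},\qquad \|M\circ\varphi-M(0)\|_{C^s}\lesssim\|\varphi\|_{C^s},$$
the second for $\varphi$ in a bounded subset of $C^1$. The matrix $E_t=M\circ f^t-F$ thus satisfies $\|E_t\|_{C^0}\lesssim\theta^t$ and $\|E_t\|_{C^s}\lesssim\|M_t\|_{C^s}$. From $M_{t+1}=FM_t+E_tM_t$ we get
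$$\|M_{t+1}\|_{C^s}\le(\theta+C\theta^t)\|M_t\|_{C^s},$$
which proves the first claim. If $\omega=x\cdot u$, then $\omega\circ f^t=x\cdot M_t^\top(u\circ f^t)$, which gives the first bound in \eqref{eq:orbit}.

Since $|\D f(y)-F|\lesssim|y|$, the chain rule gives $|\det\D f^t|\asymp|\det F|^t$. For $t\ge t_0$, the multiplicity of $f^t$ is at most that of $f^{t_0}$. A change of variables gives the second bound.
\end{proof}

\subsection{Admissible RKHS}
For an RKHS $H$ with kernel $\kappa$, write $\kappa_x=\kappa(x,\cdot)$. As in \cite{source}, kernels are continuous. If $H$ is invariant under composition with $f$, then $A_f$ is bounded by the closed graph theorem, and $A_f^*\kappa_x=\kappa_{f(x)}$.

\begin{definition}
An RKHS on $\mX$ is \emph{admissible} if it contains $e_1,\dots,e_d$ and is invariant under composition with every $f\in\cF^s$.\footnote{The definition expresses that the kernel is chosen from the smoothness of the system alone. If an exponentially stable $f$ is known, the kernel $\sum_{t\ge0}\theta^{-2t}f^t(x)\cdot f^t(y)$ gives $\|A\|\le\theta$ for any $\theta>r(F)$, by the classical renorming argument.}
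\end{definition}

The \emph{linear--radial RKHS} is $\{x\cdot u:u\in W^{s,2}(\mX,\mR^d)\}$, with a norm equivalent to the infimum of $\|u\|_{W^{s,2}}$. For integer $s$ it is admissible, by the chain rule and a change of variables \cite{l4dc}.

\begin{lemma}\label{lem:cone}
Let $H$ be admissible and $f\in\cF^s$. If the origin is Lyapunov stable, then $r(A)\ge r(F)$. If $r(A)<1$, then $f$ is exponentially stable.
\end{lemma}
\begin{proof}
The components of $f^t(x)$ are $\ip{A^te_i}{\kappa_x}$, so $\sup_\mX|f^t|\lesssim\|A^t\|$. Split $x=x_++x_-$, where $x_+$ lies in the spectral subspace of $F$ for the eigenvalues of modulus $r(F)$ and $x_-$ in the complementary one. For $\theta<r(F)$ close to $r(F)$, choose norms with $|Fx_+|\ge\theta_+|x_+|$ and $|Fx_-|\le\theta_-|x_-|$, where $\theta_-<\theta<\theta_+$. Near $0$, the map $f$ preserves the cone $|x_-|\le|x_+|$ and multiplies $|x_+|$ there by at least $\theta$. Stability then gives an orbit with $|f^t(x)|\ge c\theta^t$, $c>0$. Hence $r(A)\ge r(F)$.

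If $r(A)<1$, then $f^t\to0$ uniformly. The origin is therefore attracting and Lyapunov stable, and $r(F)\le r(A)<1$.
\end{proof}

\section{Polynomial--Log-Polar Kernel}\label{sec:kernel}
Near the equilibrium, a member of $\Phi^s$ is a polynomial up to an error $O(|x|^{s+1})$. We choose a Hilbert norm that only just accommodates errors of this size. For $x\ne0$, let
$$\iota(x)=\Big(\log|x|,\frac{x}{|x|}\Big)\in\mR^{d+1},\qquad \ell(x)=\big(1+\log^2|x|\big)^{1/2},\qquad \varpi(x)=|x|^{s+1}\ell(x).$$
Let $\rho$ be the profile of a radial kernel on $\mR^{d+1}$ whose RKHS is $W^{m+1/2,2}(\mR^{d+1})$, such as the Mat\'ern function with parameter $m-d/2$ \cite{wendland}. Define
\begin{equation}\label{eq:kernel}
\kappa^\star(x,y)=\sum_{j=1}^{\lceil s\rceil}(x\cdot y)^j+\varpi(x)\varpi(y)\,\rho\big(|\iota(x)-\iota(y)|\big),
\end{equation}
where the last term is $0$ if $x=0$ or $y=0$. This kernel is continuous and satisfies $\kappa^\star(x,x)\lesssim|x|^2$. Its RKHS $H_\star$ is a weighted Sobolev space with a separate polynomial part, of the type introduced by Kondrat'ev for conical singularities \cite{kondratiev}. Put $\nu=2s+2+d$.

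\begin{lemma}\label{lem:space}
We have $H_\star=\cP\oplus\cK$. Here $\cP$ consists of the polynomials of degree at most $\lceil s\rceil$ that vanish at $0$, and $\cK$ has the equivalent norm
\begin{equation}\label{eq:K}
\|g\|_\cK^2=\sum_{l=0}^m\int_\mX|\D^lg|^2\,|x|^{2l-\nu}\ell(x)^{-2}\,dx .
\end{equation}
Smooth functions vanishing near $0$ are dense in $\cK$, and $\Phi^s$ embeds continuously in $H_\star$.
\end{lemma}
\begin{proof}
We use the rules for restrictions, rescalings and sums of kernels \cite{aronszajn}. The set $\iota(\mX\setminus\{0\})$ is a region of the cylinder $\mR\times S^{d-1}$ with compact Lipschitz boundary. By the trace and extension theorems, the radial kernel restricted to this region has the RKHS $W^{m,2}$. Smooth functions of bounded support are dense in that space. In the variable $x$, its squared norm is equivalent to $\sum_{l\le m}\int_\mX|\D^lg|^2|x|^{2l-d}dx$. Since $|\D^l(\varpi^{\pm1})|\lesssim|x|^{-l}\varpi^{\pm1}$, multiplication by $\varpi$ gives \eqref{eq:K}.

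The first term of \eqref{eq:kernel} has the RKHS $\cP$. Every nonzero member of $\cP$ makes \eqref{eq:K} infinite, because $\lceil s\rceil<s+1$. Hence the sum is direct.

Finally, let $u\in C^s$ and let $p$ be its Taylor polynomial of degree $\lceil s\rceil-1$ at $0$. Then $x\cdot p\in\cP$, and $|\D^l(x\cdot(u-p))|\lesssim|x|^{s+1-l}\|u\|_{C^s}$ for $l\le m$. The embedding follows because $|x|^{-d}\ell(x)^{-2}$ is integrable on $\mX$.
\end{proof}

\subsection{Spectrum--Stability Relation}
For an invertible matrix $F$, put
$$\gamma(F)=\max\big\{r(F),\ r(F)^{\nu/2}|\det F|^{-1/2}\big\}.$$

\begin{theorem}\label{th:upper}
The space $H_\star$ is admissible. If $f\in\cF^s$ is exponentially stable, then $r(A)\le\gamma(F)$ on $H_\star$.
\end{theorem}
\begin{proof}
Let $f$ be exponentially stable and $r(F)<\theta<1$. For $g\in\cP$, Lemmas \ref{lem:orbit} and \ref{lem:space} give $\|A^tg\|\lesssim\theta^t\|g\|$.

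Now let $g$ be smooth and vanish near $0$. Then $g\circ f^t\in\cK$, and the chain rule gives
\begin{equation}\label{eq:chain}
|\D^l(g\circ f^t)|\lesssim\sum_{j\le l}\theta^{tj}\,|\D^jg|\circ f^t\qquad(l\le m).
\end{equation}
Suppose that $y=f^t(x)\neq0$, and put $q=|y|/|x|\lesssim\theta^t$. We have $\ell(y)\le(1+|\log q|)\ell(x)$. For $j\le l\le m$, we also have $|x|^{2l}\lesssim|x|^{2j}$ and $\nu-2j>0$. Therefore
$$\frac{\theta^{2tj}\,|x|^{2l-\nu}\ell(x)^{-2}}{|y|^{2j-\nu}\ell(y)^{-2}}
\lesssim\theta^{2tj}q^{\nu-2j}(1+|\log q|)^2\lesssim(1+t)^2\theta^{t\nu}.$$
Insert \eqref{eq:chain} in \eqref{eq:K} and apply the integral bound in \eqref{eq:orbit}. This gives
$$\|A^tg\|_\cK^2\lesssim(1+t)^2\theta^{t\nu}|\det F|^{-t}\|g\|_\cK^2 .$$
The bound extends to $\cK$ by density and the continuity of point evaluations. Taking $t$-th roots and letting $\theta\downarrow r(F)$ gives $r(A)\le\gamma(F)$.

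For an arbitrary $f\in\cF^s$, we have $A\cP\subset\Phi^s\subset H_\star$. The computation on $\cK$ with $t=1$ and $\theta=1$ uses only $|f(x)|\lesssim|x|$, the bounds on the derivatives of $f$, and non-degeneracy. Hence $H_\star$ is invariant.
\end{proof}

\section{A Lower Bound for All Admissible Kernels}\label{sec:lower}
We now show that no admissible kernel improves on Theorem \ref{th:upper}. An arbitrary admissible space has no explicit norm, so the argument uses only invariance, the inner product, and the following property.

\begin{definition}
An RKHS $H$ on $\mX$ has \emph{scaling exponent} $\beta_0\ge0$ if there are an integer $N\ge1$ and a radius $\delta_0$, with $B_{2\delta_0}\subset\mX$, such that
\begin{equation}\label{eq:scaling}
\phi(\cdot/\delta)\in H,\qquad\|\phi(\cdot/\delta)\|_H\le C\delta^{-\beta_0}\|\phi\|_{C^N}
\end{equation}
for all $0<\delta\le\delta_0$ and all smooth $\phi$ supported in $\{1/2\le|x|\le2\}$.
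\end{definition}

\subsection{Maps That Are Linear near the Origin}
The next lemma is the main step. We test the norm on homogeneous functions of complex degree $\beta+\mathrm{i}\tau$. One family of shears acts on them by translations, and as $\tau\to\infty$ the transposed family acts by modulations. This limit is a group contraction in the sense of \cite{inonu}. We then use a quantitative form of the principle that a Hilbert norm invariant under translations and modulations is an $L^2$ norm (see \cite{toft}).

\begin{lemma}\label{lem:linear}
Let $H$ have scaling exponent $\beta_0$ and be invariant under all invertible linear maps of sufficiently small norm. For each $\beta>\beta_0$ there is $c>0$ with the following property. If $\varphi:\mX\to\mX$ leaves $H$ invariant and agrees near $0$ with an invertible matrix $L$, $\|L\|\le1$, then
$$\|A_\varphi\|\ge c\,\|L\|^{\beta+d/2}|\det L|^{-1/2}.$$
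\end{lemma}
\begin{proof}
\emph{Step 1: homogeneous functions.} For $\tau\ge64$, put $\lambda=\beta+\mathrm{i}\tau$. Let $V_\tau$ consist of the smooth functions on $\mR^d\setminus\{0\}$ with $g(ax)=a^\lambda g(x)$ for $a>0$, extended by $g(0)=0$. For $0<\delta\le\delta_0$, set
$$\|g\|_\delta=\inf\{\|\tilde g\|_H:\ \tilde g\in H,\ \tilde g=g\text{ on }B_\delta\}.$$
Take a smooth $\chi$ supported in $\{1/2\le|x|\le2\}$ with $\sum_{j\ge0}\chi(2^jx)=1$ on $B_1\setminus\{0\}$. On $B_{\delta_0}$ we have
$$g(x)=\sum_{j\ge0}(2^{-j}\delta_0)^\lambda(\chi g)(2^jx/\delta_0),$$
and the series converges in $H$ by \eqref{eq:scaling}. Hence
\begin{equation}\label{eq:apriori}
C^{-1}\sup_{B_\delta}|g|\le\|g\|_\delta\le C\|\chi g\|_{C^N}.
\end{equation}
Being a quotient norm of $H$, the norm $\|\cdot\|_\delta$ comes from an inner product.

For $T\in\mathrm{GL}_d(\mR)$, let $\Lambda(T)$ be the supremum of $\|g\circ T\|_\delta/\|g\|_\delta$ over all $\delta$, $\tau$ and $g\in V_\tau\setminus\{0\}$. For small $\epsilon$ we have $\epsilon TB_\delta\subset B_\delta$ and $g\circ T=\epsilon^{-\lambda}g\circ(\epsilon T)$. Thus $\Lambda(T)\le\epsilon^{-\beta}\|A_{\epsilon T}\|<\infty$. The function $\Lambda$ is submultiplicative, and it is lower semicontinuous by \eqref{eq:apriori}. By Baire's theorem it is bounded on some open set, and hence on every compact subset of $\mathrm{GL}_d(\mR)$.

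Now fix $\delta$ such that $\varphi=L$ on $B_\delta$. Since $LB_\delta\subset B_\delta$,
\begin{equation}\label{eq:L}
\|g\circ L\|_\delta\le\|A_\varphi\|\,\|g\|_\delta .
\end{equation}
For $d=1$, the choice $g=|x|^\lambda$ finishes the proof, so let $d\ge2$. Below, the constants $C$ and $C_k$ are independent of $\delta$, $\tau$ and $\varphi$, while $C_\delta$ may depend on $\delta$.

\emph{Step 2: modulations.} Write $x=(x_1,x')$. For $G\in C_c^\infty(\mR^{d-1})$, define $g_G\in V_\tau$ by $g_G(x)=x_1^\lambda G(x'/x_1)$ for $x_1>0$ and $g_G(x)=0$ otherwise. Put $[G]=\|g_G\|_\delta$ and, for $k\ge N$,
$$c_k=\sup\{[G]:\ \operatorname{supp}G\subset B_4,\ \|G\|_{C^k}\le1\}.$$
Fix a smooth $G_0$ that is supported in $B_2$ and equals $1$ on $B_1$. By \eqref{eq:apriori},
\begin{equation}\label{eq:start}
c_N\le C\tau^N\le C_\delta\tau^N[G_0].
\end{equation}

Let $\eta\in\mathbb{Z}^{d-1}$ with $|\eta|\le\sqrt\tau$, and put $b=\eta/\tau$, so that $|b|\le1/8$. Composition with the shear $x\mapsto(x_1+b\cdot x',x')$ sends $g_{G_0}$ to $g_{G_\eta}$, where $G_\eta$ is supported in $B_3$ and is given on $B_4$ by
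$$G_\eta(y)=(1+b\cdot y)^\lambda\,G_0\Big(\frac{y}{1+b\cdot y}\Big).$$
By Step 1, $[G_\eta]\le C[G_0]$. The function $\tau\log(1+b\cdot y)-\eta\cdot y$ has norm at most $C_k|\eta|^2/\tau$ in $C^k(B_4)$. The amplitude $(1+b\cdot y)^\beta G_0(y/(1+b\cdot y))$ differs from $G_0$ by at most $C_k|b|$ in $C^k$. Therefore
$$\|G_\eta-\mathrm{e}^{\mathrm{i}\eta\cdot y}G_0\|_{C^k}\le C_k(1+|\eta|)^{k+2}/\tau .$$
For $|\eta|>\sqrt\tau$, the same bound holds with $G_\eta=0$. So for every $\eta\in\mathbb{Z}^{d-1}$,
\begin{equation}\label{eq:mod}
[\mathrm{e}^{\mathrm{i}\eta\cdot y}G_0]\le C[G_0]+C_kc_k(1+|\eta|)^{k+2}/\tau .
\end{equation}

\emph{Step 3: averaging over translations.} Let $G$ be supported in $B_{1/2}$, and let $\widehat G(\eta)$ be the Fourier coefficients of its $2\pi$-periodization. For $z\in[-\pi,\pi]^{d-1}$, put
$$U_z(y)=\sum_\eta\widehat G(\eta)\,\mathrm{e}^{\mathrm{i}\eta\cdot z}\,\mathrm{e}^{\mathrm{i}\eta\cdot y}G_0(y).$$
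The series converges in $C^N$, uniformly in $z$. If $|z|\le1/2$, then $U_z=G(\cdot+z)$, and the shear $x\mapsto(x_1,x'-x_1z)$ gives $[G]\le C[U_z]$. Since $[\,\cdot\,]$ comes from an inner product, Parseval's identity in $z$ yields
$$[G]^2\le C\int[U_z]^2dz\le C\sum_\eta|\widehat G(\eta)|^2\,[\mathrm{e}^{\mathrm{i}\eta\cdot y}G_0]^2 .$$
Together with \eqref{eq:mod}, this gives
\begin{equation}\label{eq:key}
[G]\le C[G_0]\,\|G\|_{L^2}+C_kc_k\tau^{-1}\|G\|_{C^{k+2}} .
\end{equation}
By Step 1 for the map $x\mapsto(x_1,x'/8)$, inequality \eqref{eq:key} also holds for $G$ supported in $B_4$. In particular, $c_{k+2}\le C[G_0]+C_kc_k/\tau$. Starting from \eqref{eq:start} and applying this $N$ times gives $c_{3N}\le C_\delta[G_0]$. Now use \eqref{eq:key} with $k=3N$. For each fixed $G$ supported in $B_4$, we obtain
\begin{equation}\label{eq:L2}
\limsup_{\tau\to\infty}\frac{[G]}{[G_0]}\le C\|G\|_{L^2},
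\end{equation}
with $C$ independent of $\delta$.

\emph{Step 4: the test function.} Let $a_1\ge\dots\ge a_d$ be the singular values of $L$, and $\Sigma=\operatorname{diag}(a_1,\dots,a_d)$. Since $\Lambda$ is bounded on the orthogonal group, \eqref{eq:L} gives $\|g\circ\Sigma\|_\delta\le C\|A_\varphi\|\|g\|_\delta$. Take
$$G(y_2,\dots,y_d)=G_0(a_1y_2/a_2,\dots,a_1y_d/a_d).$$
It is supported in $B_2$, and $\|G\|_{L^2}=a_1^{-d/2}|\det L|^{1/2}\|G_0\|_{L^2}$. Moreover $g_G\circ\Sigma=a_1^\lambda g_{G_0}$, so $a_1^\beta[G_0]\le C\|A_\varphi\|[G]$. The lemma follows from \eqref{eq:L2}.
\end{proof}

\subsection{Nonlinear Systems}
A map in $\cF^s$ need not be smoothly linearizable. We will instead linearize each iterate separately, on a neighborhood that may shrink with $t$. This is enough because the constant in Lemma \ref{lem:linear} does not depend on the neighborhood.

Let $\mathcal{G}$ be the group of germs at $0$ of maps $M(x)x$ with $M\in C^s$ and $\det M(0)\neq0$. Each $\varphi\in\mathcal{G}$ has an expansion $\varphi(x)=j\varphi(x)+o(|x|^{m+1})$, where $j\varphi$ is a polynomial of degree at most $m+1$. The map $j$ is a homomorphism onto the Lie group $J$ of invertible $(m+1)$-jets fixing $0$. Given an admissible $H$, put
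$$\Omega(\varphi)=\inf\{\|A_{\tilde\varphi}\|:\ \tilde\varphi\in\cF^s\text{ has the germ }\varphi\},\qquad\inf\emptyset=\infty .$$
This function is submultiplicative on $\mathcal{G}$.

\begin{lemma}\label{lem:germ}
Let $H$ be admissible. Then $H$ has scaling exponent $s+1$. Moreover, there are a constant $C_0\ge1$ and a neighborhood $\cU$ of the identity in $J$ such that $\Omega(\varphi)\le C_0^k$ whenever $j\varphi$ is a product of $k\ge1$ elements of $\cU$.
\end{lemma}
\begin{proof}
Fix a ball $B=B_{2\delta_0}$ in the interior of $\mX$. Let $E$ range over the Banach space of $C^s$ matrix functions supported in $B$. For $E$ in a small open ball about $0$, the map $\varphi_E(x)=x+E(x)x$ is a diffeomorphism of $\mX$, and it lies in $\cF^s$ together with its inverse.

The functions $e_i\circ\varphi_E-e_i$ belong to $H$. Hence $x\cdot u\in H$ for all $u\in C^s$ supported in $B$, and $\|x\cdot u\|_H\lesssim\|u\|_{C^s}$ by the closed graph theorem. The choice $u(x)=x\phi(x/\delta)/|x|^2$ gives \eqref{eq:scaling} with $\beta_0=s+1$ and $N=\lceil s\rceil$.

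The function $E\mapsto\|A_{\varphi_E}\|$ is lower semicontinuous, because $A_{\varphi_E}^*\sum_ic_i\kappa_{x_i}=\sum_ic_i\kappa_{\varphi_E(x_i)}$ is continuous in $E$. By Baire's theorem it is bounded near some $E_0$. We have $\varphi_E=\varphi_{E'}\circ\varphi_{E_0}^{-1}$, where
$$E'=E_0+(E\circ\varphi_{E_0})(I+E_0)$$
tends to $E_0$ as $E\to0$. So $\|A_{\varphi_E}\|\le C_0$ for all sufficiently small $E$.

If $j\varphi$ is close to the identity, then $\varphi(x)=x+E_1(x)x+E_2(x)x$, where $E_1$ is a small polynomial and the derivatives of $E_2\in C^s$ up to order $m$ vanish at $0$. Let $\zeta$ be a smooth cutoff supported in $B$ and equal to $1$ near $0$. Then $\|\zeta(\cdot/\epsilon)E_2\|_{C^s}\to0$ as $\epsilon\to0$. Thus $E=\zeta E_1+\zeta(\cdot/\epsilon)E_2$ is small for small $\epsilon$, and $\varphi_E$ has the germ $\varphi$. This proves the case $k=1$. For general $k$, write $\varphi$ as a product of $k-1$ polynomial germs and one further germ, all with jets in $\cU$.
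\end{proof}

\begin{theorem}\label{th:lower}
Let $H$ be admissible with scaling exponent $\beta_0$, and let $f\in\cF^s$ be exponentially stable. Then
$$r(A)\ge\max\big\{r(F),\ r(F)^{\beta_0+d/2}|\det F|^{-1/2}\big\}.$$
In particular, $r(A)\ge\gamma(F)$ on every admissible RKHS, with equality on $H_\star$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:cone} gives $r(A)\ge r(F)$. Let $S$ be the semisimple part of $F$. The Poincar\'e--Dulac theorem \cite{arnold}, in its real form for finite jets, provides a polynomial germ $\psi$ tangent to the identity such that $j(\psi^{-1}\circ f\circ\psi)$ commutes with $S$. Write this jet as $Su$. Then $u\in J$ commutes with $S$ and has a unipotent linear part. Define the germs $\varphi_t=f^{-t}\circ\psi\circ S^t$. They satisfy
\begin{equation}\label{eq:factor}
S^t=\psi^{-1}\circ f^t\circ\varphi_t,\qquad j\varphi_t=(j\psi)\,u^{-t}.
\end{equation}

The jet $u$ has conjugates $TuT^{-1}$ arbitrarily close to the identity, with $T$ linear and $\det T>0$. Indeed, rescaling a Jordan basis brings its linear part close to $I$, and a dilation then shrinks its higher-order terms. Given $k$, choose $T$ such that $Tu^{-i}T^{-1}\in\cU$ for $0\le i\le k$. The jets $T^{\pm1}$ and $(j\psi)^{\pm1}$ lie in the identity component of $J$, so each is a finite product of elements of $\cU$. Hence $j\varphi_t$ is a product of at most $C_k+t/k$ such elements. By Lemma \ref{lem:germ}, $\Omega(\psi^{-1})<\infty$ and $\limsup_t\Omega(\varphi_t)^{1/t}\le C_0^{1/k}$. Since $k$ is arbitrary, this upper limit is at most $1$.

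Let $\beta>\beta_0$. For large $t$ we have $\|S^t\|\le1$, so Lemma \ref{lem:linear} and \eqref{eq:factor} give
$$c\,r(F)^{t(\beta+d/2)}|\det F|^{-t/2}\le\Omega(S^t)\le\Omega(\psi^{-1})\,\|A^t\|\,\Omega(\varphi_t).$$
Take $t$-th roots, let $t\to\infty$, and then let $\beta\downarrow\beta_0$. The last assertion follows from Lemma \ref{lem:germ} and Theorem \ref{th:upper}.
\end{proof}

The theorem also determines the spectral radius for the kernel of \cite{l4dc,source}. For flows, the upper bound in the next statement is due to Tang \cite{rkbs}.

\begin{corollary}\label{cor:LR}
Let $s$ be an integer and let $f\in\cF^s$ be exponentially stable. On the linear--radial RKHS,
$$r(A)=\max\big\{r(F),\ r(F)^{s+1}|\det F|^{-1/2}\big\}.$$
\end{corollary}
\begin{proof}
The function $u(x)=x\phi(x/\delta)/|x|^2$ satisfies $\|u\|_{W^{s,2}}\le C\delta^{d/2-s-1}\|\phi\|_{C^s}$. So the space has scaling exponent $s+1-d/2$, and Theorem \ref{th:lower} gives the lower bound.

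For the upper bound, let $r(F)<\theta<1$ and $u\in W^{s,2}(\mR^d,\mR^d)$ with norm $1$. Take a ball $B\supset f^t(\mX)$ of radius $C\theta^t$. The Bramble--Hilbert lemma and the Sobolev embedding give a polynomial $p$ of degree less than $s$ with
$$\|\D^j(u-p)\|_{L^2(B)}\lesssim\theta^{t(s-j)},\qquad\sup_B|\D^jp|\lesssim\theta^{-tj}\qquad(j\le s).$$
By \eqref{eq:chain} and \eqref{eq:orbit}, $\|u\circ f^t\|_{W^{s,2}(\mX)}\lesssim1+\theta^{ts}|\det F|^{-t/2}$. Since $A^t(x\cdot u)=x\cdot M_t^\top(u\circ f^t)$, it follows that $\|A^t\|\lesssim\theta^t+\theta^{t(s+1)}|\det F|^{-t/2}$. Let $\theta\downarrow r(F)$ after taking $t$-th roots.
\end{proof}

\section{Lyapunov Function on the Optimal RKHS}\label{sec:lyap}
\subsection{Operator Algebraic Lyapunov Equation}
As in \cite{source}, positive operators $P$ and $Q$ specify a Lyapunov function $v(x)=\ip{\kappa_x}{P\kappa_x}$ and a decay rate $w(x)=\ip{\kappa_x}{Q\kappa_x}$. The operator ALE
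\begin{equation}\label{eq:ale}
APA^*-P=-Q
\end{equation}
is equivalent to
\begin{equation}\label{eq:twopoint}
\ip{\kappa_x}{P\kappa_y}-\ip{\kappa_{f(x)}}{P\kappa_{f(y)}}=\ip{\kappa_x}{Q\kappa_y}\qquad(x,y\in\mX).
\end{equation}
It therefore implies $v\circ f-v=-w$. We write $\omega\times\omega$ for the operator $g\mapsto\ip{\omega}{g}\omega$. Part (a) of the next lemma is Theorem 1 of \cite{source}, and part (b) rests on an argument of Weiss \cite{weiss}.

\begin{lemma}\label{lem:ale}
Let $A$ be a bounded operator on a Hilbert space.
\begin{enumerate}
\item[(a)] If $r(A)<1$ and $Q$ is positive and HS, then $P=\sum_{t\ge0}A^tQA^{*t}$ is positive and HS, and it is the only bounded solution of \eqref{eq:ale}.
\item[(b)] If \eqref{eq:ale} has a bounded positive solution for every $Q=\omega\times\omega$, then $r(A)<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The series converges because $\|A^tQA^{*t}\|_\HS\le\|A^t\|^2\|Q\|_\HS$. The difference $E$ of two solutions satisfies $E=A^tEA^{*t}\to0$.

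(b) Iterating \eqref{eq:ale} gives $\sum_t|\ip{A^t\omega}{g}|^2\le\ip{g}{Pg}<\infty$ for all $\omega$ and $g$. By the uniform boundedness principle, the sum is at most $C^2\|\omega\|^2\|g\|^2$. Thus $r(A)\le1$, and the Neumann series gives $\|(zI-A)^{-1}\|\le C(|z|^2-1)^{-1/2}$ for $|z|>1$. A spectral point on the unit circle would force $\|(zI-A)^{-1}\|\ge(|z|-1)^{-1}$ along the ray through it. This is impossible as $|z|\downarrow1$.
\end{proof}

\subsection{Necessary and Sufficient Condition for a Solution}
We can now state the main result of the paper.

\begin{theorem}\label{th:main}
Let $\lfloor s\rfloor>d/2$ and $f\in\cF^s$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The origin attracts $\mX$, and $r(F)^{2s+2+d}<|\det F|$.
\item[(ii)] On $H_\star$, for every positive HS operator $Q$, the ALE \eqref{eq:ale} has a positive HS solution, which is its only bounded solution.
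\item[(iii)] On some admissible RKHS, the ALE has a bounded positive solution for every positive $Q$ of rank one.
\end{enumerate}
For integer $s$, statement (ii) holds with the linear--radial RKHS in place of $H_\star$ if and only if the origin attracts $\mX$ and $r(F)^{2s+2}<|\det F|$.
\end{theorem}
\begin{proof}
Assume (i). Since $|\det F|\le r(F)^d$, we have $r(F)<1$ and hence $\gamma(F)<1$. Theorem \ref{th:upper} and Lemma \ref{lem:ale}(a) give (ii). Statement (ii) implies (iii) because $H_\star$ is admissible.

Assume (iii). Lemma \ref{lem:ale}(b) gives $r(A)<1$ on that space, so $f$ is exponentially stable by Lemma \ref{lem:cone}. Theorem \ref{th:lower} then gives $\gamma(F)\le r(A)<1$, which implies (i).

The last assertion follows in the same way from Corollary \ref{cor:LR}, since $2s+2>d$.
\end{proof}

For $d=1$, condition (i) is just exponential stability. For $d\ge2$, some restriction on the eigenvalues remains even if admissibility is dropped and only linear systems are considered.

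\begin{corollary}\label{cor:nogo}
Let $d\ge2$, and let $H$ be an RKHS on $\mX$ that contains all $C^\infty$ functions vanishing at $0$. There is an invertible matrix $F$, with $\|F\|<1$ and $F\mX\subset\mX$, such that either $H$ is not invariant under $F$, or the ALE has no bounded positive solution for some positive $Q$ of rank one.
\end{corollary}
\begin{proof}
We may assume that $H$ is invariant under all invertible matrices of small norm. By the closed graph theorem for Fr\'echet spaces, there is $N$ such that $\|g\|_H\lesssim\|g\|_{C^N}$ for smooth $g$ with $g(0)=0$. So $H$ has scaling exponent $N$. Let $F=\operatorname{diag}(a,b,\dots,b)$ with $0<b<a$ and $a$ small. Lemma \ref{lem:linear}, applied to $L=F^t$ with $\beta=N+1$, gives $r(A)\ge a^{N+1}(a/b)^{(d-1)/2}$. This exceeds $1$ for small $b$, and Lemma \ref{lem:ale}(b) completes the proof.
\end{proof}

Linear systems satisfy the conjugacy hypothesis of \cite{source} trivially. That hypothesis therefore does not ensure solvability of the ALE for all positive HS operators $Q$, on the linear--radial RKHS or on any other space covered by Corollary \ref{cor:nogo}. When \eqref{eq:new} fails, one can still restrict the decay rate.

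\begin{proposition}\label{prop:smooth}
Let $f\in\cF^s$ be exponentially stable. On $H_\star$, the ALE has at most one bounded solution for any $Q$. If $Q=\sum_i\omega_i\times\omega_i$ with $\sum_i\|\omega_i\|_{\Phi^s}^2<\infty$, it has a positive trace-class solution. This includes $w(x)=|x|^2$.
\end{proposition}
\begin{proof}
The difference $E$ of two solutions satisfies $\ip{\kappa_x}{E\kappa_y}=\ip{\kappa_{f^t(x)}}{E\kappa_{f^t(y)}}\to0$, because $\|\kappa_x\|\lesssim|x|$. For existence, Lemmas \ref{lem:orbit} and \ref{lem:space} give $\sum_{t,i}\|A^t\omega_i\|^2<\infty$. Hence $\sum_tA^tQA^{*t}$ converges in trace norm.
\end{proof}

\section{Data-based Estimation and Its Error}\label{sec:data}
The error bound in \cite{source} assumes that the learned operator $\hat A$ satisfies $r(\hat A)<1$. It also uses the convergence of $\hat A$ to $A$ in the RKHS operator norm, whereas the estimate in \cite{kohne} measures the error in the uniform norm. Finite-rank operators cannot converge to $A$ in the former norm.\footnote{The operator $A$ is not compact. It is bounded below on the functions supported in a small ball that is close to the origin and does not contain it.} We avoid both issues by imposing the ALE directly on the data.

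\subsection{Estimation of the Lyapunov Operator}
In this section $H=H_\star$. We are given noise-free snapshots $y_i=f(x_i)$, $i=1,\dots,n$, with fill distance $h=\sup_{x\in\mX}\min_i|x-x_i|$. We are also given the numbers $q_{ij}=\ip{\kappa_{x_i}}{Q\kappa_{x_j}}$. For $Q=\sum_l\omega_l\times\omega_l$ these are $\sum_l\omega_l(x_i)\omega_l(x_j)$. Let $\hat P$ solve
\begin{equation}\label{eq:sdp}
\min_{Z\ge0}\ \|Z\|_\HS\quad\text{subject to}\quad\ip{\kappa_{x_i}}{Z\kappa_{x_j}}-\ip{\kappa_{y_i}}{Z\kappa_{y_j}}=q_{ij}\quad(1\le i,j\le n),
\end{equation}
and put $\hat v(x)=\ip{\kappa_x}{\hat P\kappa_x}$. Compressing $Z$ to the span of the $2n$ features preserves the constraints and does not increase the norm. So \eqref{eq:sdp} is a convex program over positive semidefinite matrices of order at most $2n$.

The construction combines minimum-norm collocation \cite{gw} with the representer theorem for positive operators \cite{marteau}. Sampled operator inequalities are used for dissipativity and controller synthesis in \cite{diss,riccati}.

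\subsection{Error Bound on the Lyapunov Function Estimate}
The next lemma adapts the norming-set argument of scattered data approximation \cite{wendland}. Constants in this subsection do not depend on the sample.

\begin{lemma}\label{lem:zeros}
There is $h_0>0$ such that, if $h\le h_0$ and $g\in H_\star$ vanishes at all $x_i$, then $|g(x)|\lesssim h^{m-d/2}|x|\,\|g\|$ on $\mX$.
\end{lemma}
\begin{proof}
We can write $g=x\cdot u$ with $\|u\|_{W^{m,2}(\mR^d)}\lesssim\|g\|$. This is clear on $\cP$. On $\cK$, take $u=xg/|x|^2$ and use \eqref{eq:K}, density and extension.

Fix $x\in\mX$, and let $B$ be the ball of radius $\Gamma h$ about $x$. Since $\mX$ is Lipschitz, for small $h$ the set $B\cap\mX$ contains a ball $B'$ of radius $c\Gamma h$, where $c$ depends only on $\mX$. For $c\Gamma\ge1$, each point of $B'$ lies within $2h$ of a sample point in $B'$. Fix $\Gamma$ large. By Markov's inequality, every polynomial $\pi$ of degree at most $m$ then satisfies
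$$\sup_B|\pi|\lesssim\sup_{B'}|\pi|\le2\max_{x_i\in B'}|\pi(x_i)|.$$

By the Bramble--Hilbert lemma, there is a polynomial $p$ of degree less than $m$ with $\sup_B|u-p|\lesssim\epsilon:=h^{m-d/2}\|g\|$. The polynomial $\pi(y)=y\cdot p(y)$ is $O((|x|+h)\epsilon)$ at the sample points in $B$, and hence on $B$. This gives $|\pi(x)|\lesssim|x|\epsilon$ if $|x|\ge h$. If $|x|<h$, the same bound follows from $\pi(0)=0$ and Markov's inequality on $B$. Finally, $|g(x)-\pi(x)|\lesssim|x|\epsilon$.
\end{proof}

\begin{theorem}\label{th:data}
Let $f\in\cF^s$ be exponentially stable, and suppose that the ALE on $H_\star$ has a positive HS solution $P$, as in Theorem \ref{th:main} or Proposition \ref{prop:smooth}. Then \eqref{eq:sdp} has a unique solution for every sample. The error $\varepsilon=\|\hat P-P\|_\HS$ is at most $\|P\|_\HS$ and tends to $0$ as $h\to0$. For $h\le h_0$ and all $x\in\mX$,
$$|\hat v(x)-v(x)|+|\hat v(f(x))-\hat v(x)+w(x)|\le C\varepsilon\,h^{m-d/2}|x|^2 .$$
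\end{theorem}
\begin{proof}
The feasible set is closed and convex, and it contains $P$ by \eqref{eq:twopoint}. So $\hat P$ exists and is unique, and $\ip{\hat P}{P-\hat P}_\HS\ge0$. It follows that
\begin{equation}\label{eq:pyth}
\varepsilon^2\le\|P\|_\HS^2-\|\hat P\|_\HS^2 .
\end{equation}
Consider any sequence of samples with $h\to0$. Since $f$ and $x\mapsto\kappa_x$ are continuous, every weak limit point of the bounded sequence $\hat P$ satisfies \eqref{eq:twopoint}. It equals $P$ by Proposition \ref{prop:smooth}. Hence $\liminf\|\hat P\|_\HS\ge\|P\|_\HS$, and \eqref{eq:pyth} gives $\varepsilon\to0$.

Let $\Pi$ be the orthogonal projection onto the span of the $\kappa_{x_i}$. Lemma \ref{lem:zeros} states that $\|(I-\Pi)\kappa_x\|\lesssim h^{m-d/2}|x|$. The residual $R=\hat P-A\hat PA^*-Q$ satisfies $\Pi R\Pi=0$ and $\|R\|\le(1+\|A\|^2)\varepsilon$. Therefore
$$|\hat v(x)-\hat v(f(x))-w(x)|=|\ip{\kappa_x}{R\kappa_x}|\le2\|R\|\,\|\kappa_x\|\,\|(I-\Pi)\kappa_x\|\lesssim\varepsilon h^{m-d/2}|x|^2 .$$
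The difference $\hat v(x)-v(x)$ is the sum of these residuals along the orbit of $x$. Lemma \ref{lem:orbit} gives $|f^t(x)|\lesssim\theta^t|x|$, which completes the proof.
\end{proof}

In particular, if $w(x)\ge c|x|^2$ with $c>0$, then for small $h$ the estimate $\hat v$ is itself a Lyapunov function on all of $\mX$. The theorem gives no rate for $\varepsilon$, and it makes no claim about the estimator of \cite{source}.

\section{Examples}\label{sec:examples}
We first consider a resonant system on $\mX=[-1,1]^d$, $d\ge2$:
$$f(x)=\Big(\frac{x_1}{2},\ \frac{x_2+x_1^2}{4},\ \dots,\ \frac{x_d+x_1^2}{4}\Big).$$
For $i\ge2$, the $i$-th component of $f^t(x)$ is $4^{-t}(x_i+tx_1^2)$, so the origin attracts $\mX$. The resonant terms $x_1^2$ cannot be removed by a $C^2$ change of variables, so the conjugacy hypothesis of \cite{source} fails. Here $r(F)=1/2$ and $\det F=2^{1-2d}$. Condition \eqref{eq:new} holds for every $s$ with $\lfloor s\rfloor>d/2$. The linear--radial kernel of integer order needs $s\ge d-1$, which is nearly twice as much smoothness when $d$ is large.

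Next, we vary the damping in the Li\'enard system studied in \cite{source}:
$$\dot x_1=x_2,\qquad\dot x_2=-\frac{x_1}{1+x_1^2}-cx_2,\qquad c>0 .$$
Let $f$ be its flow over any positive sampling time, and let $\mX$ be a sublevel set of $\log(1+x_1^2)+x_2^2$ at a positive level. The origin attracts $\mX$ by LaSalle's principle. For $c\le2$ we have $\det F=r(F)^2$, so \eqref{eq:old} and \eqref{eq:new} both hold. For $c>2$, the ratio $\varrho>1$ of the two decay rates satisfies $c=\varrho^{1/2}+\varrho^{-1/2}$.

Take $s=2$. On the linear--radial RKHS, the ALE has a positive HS solution for all positive HS operators $Q$ exactly when $c<6/\sqrt5\approx2.68$, corresponding to $\varrho<5$. On $H_\star$ the range is $c<8/\sqrt7\approx3.02$, corresponding to $\varrho<7$, and no kernel admissible for $s=2$ extends it. For larger damping one must raise $s$, which this smooth system allows, or restrict $Q$ as in Proposition \ref{prop:smooth}.

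\section{Conclusion}
We have determined the range of the Koopman-based converse Lyapunov theorem over all RKHSs that are admissible for non-degenerate systems of class $\Phi^s$, $\lfloor s\rfloor>d/2$. One explicit kernel minimizes the Koopman spectral radius for all exponentially stable systems of this class at once. On its RKHS, the ALE has a positive HS solution for all positive HS decay operators exactly when the origin attracts the region and $r(F)^{2s+2+d}<|\det F|$. That solution can be recovered from noise-free snapshots by a convex program.

Two questions are left open. One is to find convergence rates in HS norm, particularly for noisy data. The other is to identify the optimal kernel when the attractor is a periodic orbit or a more general invariant set.

\end{document}
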